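# Consistent Reconstruction in log\* d Passes: Memory and Sampling Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Consistent reconstruction asks for a vector in $\mathbb R^d$ that agrees with each of $N$ linear measurements to within the known bound on the noise. We determine how many passes over the measurements this takes when they cannot be stored. We assume uniform noise, a bounded signal-to-noise ratio, large $d$, and a fixed success probability. Suppose that the sampling vectors have uniformly random directions and independent lengths bounded above and below. Then for every $N\ge d$, and every memory size between $Cd\ln N$ and $d^2/\ln d$ bits, the optimal number of passes is $\log^*d+O(1)$, where $\log^*$ is the iterated logarithm. The upper bound uses the Rangan–Goyal update with a shrinking margin, and the lower bound applies to arbitrary algorithms. If the lengths instead have finite mean and a power-law tail, and $N/d$ is bounded, then the optimal number of passes is of order $\ln\ln d$ for memory between $Cd\ln d$ and $d^{2-\beta}$ bits, for any fixed $\beta>0$.

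**Keywords** Consistent reconstruction • Estimation with uniform noise • Streaming algorithms • Linear feasibility

## 1 Introduction

Suppose that a signal $x\in\mathbb R^d$ is observed through

$$q_n=\langle x,\varphi_n\rangle+\epsilon_n,\qquad 1\le n\le N. \tag{1}$$

The $\varphi_n$ are independent copies of a random vector $\varphi$, whose law is the sampling distribution. The $\epsilon_n$ are uniform on $[-\delta,\delta]$, and are independent of each other and of the $\varphi_n$. This is the model produced by scalar quantization with subtractive dither. A vector $\widetilde x$ is *consistent* if

$$|\langle\widetilde x,\varphi_n\rangle-q_n|\le\delta,\qquad 1\le n\le N. \tag{2}$$

Consistent vectors are accurate. Lee, Powell and Whitehouse [8] bounded their $p$th error moment by a multiple of $N^{-p}$ for a broad class of distributions $\varphi=a\psi$, with independent length $a$ and direction $\psi$. The drawback is computational: (2) couples all the measurements, and a general solver stores $Nd$ numbers in order to produce $d$. We ask what it costs to solve (2) exactly without storing the measurements, and how this cost depends on the sampling distribution.

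### 1.1 Passes and memory

An *$L$-pass algorithm with $m$ bits* reads $(\varphi_1,q_1),\dots,(\varphi_N,q_N)$ in this order $L$ times. Between reads it keeps a state in $\{0,1\}^m$. The new state may be any measurable function of the old state, the current measurement, the current position, and an independent random seed. The output is a function of the last state and the seed.

Signals are taken from

$$\mathcal X_R=\{x\in\mathbb R^d:\|x\|\le R\delta\sqrt d\},$$

where $R\ge1$ is fixed. A typical unit-norm measurement of such a signal is $O(R\delta)$. An algorithm *succeeds with probability $p$* if, for every $x\in\mathcal X_R$, its output satisfies (2) with probability at least $p$. We write $\log^*y$ for the number of times that $\ln$ must be applied to $y$ to obtain a value at most $1$.

### 1.2 Background

For uniform sampling on $\mathbb S^{d-1}$, Powell and Whitehouse [15] showed that the worst consistent vector has mean squared error $O(\delta^2d^3/N^2)$. The one-pass algorithm of Rangan and Goyal [16] projects the current estimate onto each slab in (2) in turn. It also achieves the rate $N^{-2}$ [14], but its output need not be consistent.

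Repeating these projections cyclically is the relaxation method [1, 12]. De Pierro and Iusem [5] obtained finite termination by tightening the constraints with a vanishing margin, a device that we also use. Multi-pass algorithms for general linear programs, such as [2], store at least $d$ constraints.

The closest lower bound that we know is due to Dagan, Kur and Shamir [4]. They showed, using a specially constructed input distribution, that finding a linear separator in one pass requires quadratic memory. Memory lower bounds for optimization and feasibility with an oracle [3, 10, 20] also use constructed instances. For Gaussian regression, [13, 18] bound the accuracy attainable in one pass. We know of no earlier determination of the number of passes needed to solve (2).

### 1.3 Overview and main results

Our results hold for large $d$ and any fixed success probability in $(0,1)$.

1. Suppose that $\psi$ is isotropic and subgaussian, and that $a$ is bounded above and below. Then for every $N\ge d$, problem (2) can be solved in $\log^*d+O(1)$ passes with $O(d\ln N)$ bits (Theorem 1).
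2. If moreover $\psi$ is uniform on $\mathbb S^{d-1}$, every algorithm with $m\ge d$ bits needs $\log^*(d^2/m)-O(1)$ passes (Theorem 2). Thus Theorem 1 is optimal up to an additive constant, even against algorithms with $d^2/\ln d$ bits.
3. Suppose that $\psi$ is uniform, $N/d$ is bounded, and $a$ has finite mean and a power-law tail. Then the answer becomes $\Theta(\ln\ln d)$ for memory between $Cd\ln d$ and $d^{2-\beta}$ bits (Theorem 3). Such tails do not affect the rate $N^{-p}$ of [8].

The iterated logarithm has a simple heuristic explanation. Repairing $fd$ violated constraints perturbs the others by roughly Gaussian amounts of variance $f$, on the scale of the available margin. This creates about $e^{-c/f}d$ new violations, so each pass gains one exponential.

The upper bound borrows the truncation scheme of Lyubarskii and Vershynin [9], leave-one-out comparison as in [7], and the use of added noise to limit dependence on one sample as in [6]. The lower bound is a round elimination argument [11]; iterated logarithms arise by that method for sparse set disjointness [17]. Extracting many vectors from one memory state appears in [10], and conditionally independent replicas appear in [13].

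Section 2 proves the upper bound, Section 3 proves the lower bound, and Section 4 treats heavy tails.

## 2 Passes for consistent reconstruction: upper bounds

### 2.1 The algorithm

**Definition 1** Let $K\ge2$. A random vector $\varphi=a\psi$ is *$K$-regular* if the following conditions hold:

- $a>0$ is independent of $\psi$, and $\mathbb Ea\le K$.
- $\|\psi\|=1$ and $\mathbb E\psi\psi^T=I/d$.
- $\Pr[\sqrt d\,|\langle\psi,w\rangle|>s]\le2e^{-s^2/K^2}$ for all $w\in\mathbb S^{d-1}$ and $s>0$.

It has *comparable lengths* if also $1/K\le a\le K$.

The uniform distributions on $\mathbb S^{d-1}$ and on $\{\pm d^{-1/2}\}^d$ are examples.

From now on, $\varphi$ is $K$-regular, $N\ge d$, and $0<\eta<1$. Positive constants $C,c$ depend only on $K,R,\eta$ and may change from line to line. The dimension $d$ is large in terms of these parameters. We rescale the signal and the noise so that

$$\delta=N/d\ge1 .$$

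Put $y_n=q_n/a_n$, $e_n=\epsilon_n/a_n$, $\delta_n=\delta/a_n$ and $\ell_n=\min(1,\delta_n)$. The algorithm maintains an estimate $z$, and we write $u=z-x$ for its error.

*First pass.* Let $\beta_0>0$ be a small constant. Split the measurements into consecutive groups of sizes $\lfloor(1+\beta_0/4)^jd\rfloor$, $0\le j\le J$, with $J$ maximal, and ignore any remainder. Start at $z=0$. After a group of size $b$, set

$$z\leftarrow \mathrm{Proj}_{\mathcal X_R}\Big(z-\frac db\sum_n2\delta_n\chi_n\psi_n+\sigma g\Big),\qquad \sigma=\frac{2K\delta d}{b}. \tag{3}$$

The sum is over the group, and $g$ is a fresh standard Gaussian vector. The number $\chi_n$ is the sign of $\langle z,\psi_n\rangle-y_n$ if this residual exceeds $\delta_n$ in absolute value, and is $0$ otherwise. Let $u_0$ be the error after this pass.

*Sweeps.* The remaining passes are called sweeps. In sweep $t\ge1$, on reading measurement $n$, project $z$ orthogonally onto the slab

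$$\{z:|\langle z,\psi_n\rangle-y_n|\le\delta_n-\mu_t\ell_n\},\qquad \mu_t=\frac{\mu}{\max(1,t-k+1)}. \tag{4}$$

The constant $\mu\le1/2$ comes from Lemma 3. The integer $k$ is a large constant that is chosen last, and $C,c$ do not depend on it until then.

Write this projection as $u\leftarrow u-Y_t(n)\psi_n$. Let $S_t$ be the support of $Y_t\in\mathbb R^N$, and let $u_t$ be the error after sweep $t$. If $S_t$ is empty, then $z$ is consistent and never moves again.

**Lemma 1** *Assume comparable lengths. For a suitable $\beta_0$, one has $\mathbb E\|u_0\|^2\le Cd$. Moreover, let $u_0^{(n)}$ be the error obtained when term $n$ is omitted from (3). For every nonnegative function $Z$, conditionally on all the measurements,*

$$\mathbb E Z(u_0)\le2\big(\mathbb E Z(u_0^{(n)})^2\big)^{1/2}. \tag{5}$$

*Proof* Consider one group, and condition on the error $u$ before it. Put $v=\|u\|^2/d\le4R^2\delta^2$ and $\tau=\langle u,\psi_n\rangle$. Given $\varphi_n$, the variable $2\delta_n\chi_n$ has mean $\mathrm{sgn}(\tau)\min(|\tau|,2\delta_n)$ and second moment at most $2K\delta|\tau|$.

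By isotropy and Bessel's inequality, the mean of the new error before projection has squared norm at most

$$d\,\mathbb E(|\tau|-2\delta_n)_+^2\le d\,\mathbb E\big[\tau^2-\min(\tau^2,4\delta^2/K^2)\big]\le(1-2\beta_0)vd.$$

The last step defines $\beta_0\in(0,1/4)$, using the Paley–Zygmund bound $\Pr[\tau^2\ge v/2]\ge c$. Adding the variances, the new value $v'$ satisfies

$$\mathbb Ev'\le(1-2\beta_0)v+\sigma\sqrt v+\sigma^2\le(1-\beta_0)v+C\sigma^2. \tag{6}$$

Since $(1-\beta_0)(1+\beta_0/4)^2<1$, iteration gives $\mathbb E\|u_0\|^2/d\le C\delta^2(1+\beta_0/4)^{-2J}\le C$.

Omitting term $n$ shifts the mean of one Gaussian vector with covariance $\sigma^2I$ by at most $\sigma$. The likelihood ratio therefore has second moment at most $e$. The rest of the pass applies the same random map in both cases, so (5) follows from the Cauchy–Schwarz inequality. ∎

### 2.2 Near orthogonality and a point with margin

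Define slacks and weights by

$$s_n=\delta_n-|e_n|,\qquad \omega_n=1+\min(s_n,\delta),\qquad \omega(S)=\sum_{n\in S}\omega_n .$$

Each $s_n$ has density at most $\mathbb Ea/\delta\le Kd/N$. Hence $\mathbb E\sum_n\omega_n^{-2}\le(K+1)d$, and with probability at least $1-\eta$,

$$\sum_n\omega_n^{-2}\le Cd. \tag{7}$$

In the rest of this section we condition on the lengths and the noise. By Jensen's inequality, (5) remains valid under this conditioning, and $Z$ may also depend on the measurements. Let $\Psi$ be the matrix with rows $\psi_n$, and let $\Psi_S$ consist of the rows indexed by $S$.

**Lemma 2** *Assume (7). There is a function $\rho(f)=C(f^{1/3}+f)$ such that, with probability $1-o(1)$ as $d\to\infty$, every set $S$ with $\omega(S)\le fd$ satisfies*

$$\|\Psi_S\Psi_S^T-I\|\le\rho(f),\qquad \|T_S\|\le10\rho(f), \tag{8}$$

*for all $f>0$. Here $T_S$ is the strictly lower triangular part of $\Psi_S\Psi_S^T$.*

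*Proof* By [19, Theorems 5.39 and 5.58], for fixed $S$ and $\tau\ge|S|$,

$$\Pr\big[\|\Psi_S\Psi_S^T-I\|>C(\sqrt{\tau/d}+\tau/d)\big]\le2e^{-\tau}.$$

For an integer $i\ge1$, put $\lambda=\ln(e^2+d/i)$. Since $e^{-\lambda\omega_n}\le e^{-\lambda}\omega_n^{-2}$, the number of sets of weight at most $i$ is at most

$$e^{\lambda i}\prod_n(1+e^{-\lambda\omega_n})\le e^{C\lambda i}.$$

Take $\tau=(C+1)\lambda i$. A union bound proves the first inequality in (8), except with probability $2\sum_i(e^2+d/i)^{-i}=o(1)$.

For the second inequality, split $S$ at a weighted median into $S'$, one index, and $S''$, so that $S'$ and $S''$ have weight at most $fd/2$. Then $T_S$ consists of the diagonal blocks $T_{S'},T_{S''}$ and two rectangular submatrices of $\Psi_S\Psi_S^T-I$. Recursion gives $\|T_S\|\le2\sum_{j\ge0}\rho(2^{-j}f)\le10\rho(f)$. ∎

Fix $0<\nu\le1$ with $\rho(4\nu)\le1/8$. Put $c_0=\eta\nu/(2K)$ and $U=\{n:s_n\le c_0\}$. Markov's inequality shows that, with probability at least $1-\eta$ over the lengths and noise,

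$$\omega(U)\le\nu d. \tag{9}$$

We assume (7) and (9) from here on.

**Lemma 3** *Let $\mu=c_0/2$. If (8) holds, there is $u^*$ with $\|u^*\|\le2\sqrt d$ such that $x+u^*$ lies in all the slabs (4).*

*Proof* Suppose that $\xi\in\mathbb R^N$ has support of weight at most $2\nu d$, and put $r=\Psi\Psi^T\xi-\xi$. By (8), the restriction of $r$ to any set of weight at most $2\nu d$ has norm at most $\|\xi\|/8$. Define

$$S=\{n:|r_n|>h\omega_n\},\qquad h=\frac{\|\xi\|}{8\sqrt{\nu d}} .$$

Since $|r_n|\le3\|\xi\|$ and $d$ is large, every element of $S$ has weight at most $\nu d$. If $\omega(S)>\nu d$, some subset of $S$ would have weight in $(\nu d,2\nu d]$, and $r$ would have norm greater than $\|\xi\|/8$ on it. Thus $\omega(S)\le\nu d$.

Put $\xi^+=-r\mathbf 1_{U\cup S}$. Its support has weight at most $2\nu d$, its norm is at most $\|\xi\|/8$, and

$$\Psi\Psi^T\xi=\xi-\xi^++r',$$

where $r'$ vanishes on $U$ and $|r'_n|\le h\omega_n$ everywhere.

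Iterate this construction from $\xi^0_n=\mathrm{sgn}(e_n)\min(1,|e_n|/c_0)\mathbf 1_U(n)$, which has norm at most $\sqrt{\nu d}$. Let $u^*=c_0\Psi^T\sum_i\xi^i$. Then $\|u^*\|\le2\sqrt d$, and the identities above telescope.

For $n\in U$, they give $\langle u^*,\psi_n\rangle=\mathrm{sgn}(e_n)\min(c_0,|e_n|)$. The slack at $x+u^*$ is therefore $s_n+\min(c_0,|e_n|)\ge\min(c_0,\delta_n)$. For $n\notin U$, they give $|\langle u^*,\psi_n\rangle|\le c_0\omega_n/7\le s_n/2$, so the slack is at least $c_0/2$. ∎

### 2.3 Estimates for the sweeps

Let $\mathcal G$ be the event that (8) holds and the starting error has norm at most $C_0\sqrt d$. We take $C_0\ge RK$ large enough that, in the setting of Lemma 1, the second condition fails with unconditional probability at most $\eta$.

A projection never increases the distance to $x+u^*$. On $\mathcal G$, all errors therefore have norm at most $(C_0+4)\sqrt d$. Put $\mathcal E_t=\|Y_t\|^2/d$.

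**Lemma 4** *Assume $\mathcal G$. Let $t\ge k$, and suppose that $\omega(S_1\cup\dots\cup S_t)\le\Lambda d$ with $\Lambda\ge1$. Then $\mathcal E_k\le C\sqrt{\Lambda/k}$. If $t>k$, then also*

$$\mathcal E_t\le400\,\rho\big(\omega(S_{t-1}\cup S_t)/d\big)^2\mathcal E_{t-1}\le C\Lambda^2\mathcal E_{t-1}, \tag{10}$$

$$\sum_{n\in S_t}\ell_n^2\le C\Lambda^4(t-k)^4\mathcal E_{t-1}\,d. \tag{11}$$

*Proof* The projection inequality gives

$$\|Y_i\|^2\le\|u_{i-1}-u^*\|^2-\|u_i-u^*\|^2. \tag{12}$$

So some $i\le k$ has $\|Y_i\|^2\le Cd/k$, and then $\|u_i-u_{i-1}\|^2\le C\Lambda d/k$ by (8). The first $k$ sweeps apply the same nonexpansive map, so this bound also holds for $i=k$. By (12), $\|Y_k\|^2\le C\sqrt d\,\|u_k-u_{k-1}\|$, which proves the first claim.

Now restrict all vectors to $S=S_{t-1}\cup S_t$, and put $\zeta=T_S^TY_{t-1}$. The estimate lay in slab $n$ just after reading measurement $n$ in sweep $t-1$. Hence $x+u_{t-1}$ is within $|\zeta_n|$ of that slab, and so of the larger slab used in sweep $t$.

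It follows that step $n$ of sweep $t$ changes $\|u-u_{t-1}\|^2$ by at most $-Y_t(n)^2+2|Y_t(n)\zeta_n|$. The total change is nonnegative. Thus $\|Y_t\|\le2\|\zeta\|$, and (8) gives (10).

Between the two readings of measurement $n$, its residual changes by $-(T_S^TY_{t-1}+T_SY_t)_n$. If $n\in S_t$, this change exceeds in absolute value

$$(\mu_{t-1}-\mu_t)\ell_n\ge\frac{\mu\ell_n}{2(t-k)^2}. \tag{13}$$

The vector of changes has norm at most $C\Lambda^2\|Y_{t-1}\|$, and (11) follows. ∎

To gain an exponential in every sweep, we need the steps to be nearly independent of any single $\psi_n$. For $t\ge2$, let $Y^{t,n}$ record the steps between the readings of measurement $n$ in sweeps $t-1$ and $t$. Its $j$th entry is $Y_{t-1}(j)$ for $j>n$, is $Y_t(j)$ for $j<n$, and is zero for $j=n$.

**Lemma 5** *Fix $n$ and $t\ge2$, and start the sweeps from $u_0^{(n)}$. There is a random variable $X\ge2$ with $\Pr[X>2+s]\le2te^{-cs^2}$ for all $s>0$, and a vector $Y'$ such that $(Y',(\psi_j)_{j\ne n})$ is independent of $\psi_n$, with the following properties on $\mathcal G$:*

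$$n\in S_1\cup\dots\cup S_t\ \Longrightarrow\ \omega_n\le X,\qquad |Y_t(n)|\le tX,\qquad\|Y^{t,n}-Y'\|\le tX. \tag{14}$$

*Proof* Run a second copy of the sweeps from the same point, always skipping measurement $n$. This copy does not depend on $\psi_n$. Let $u_i'$ be its error when it skips $n$ in sweep $i$, and let $Y'$ be its version of $Y^{t,n}$. Set

$$X=2+\max_{i\le t}|\langle u_i',\psi_n\rangle|\,\mathbf 1\{\|u_i'\|\le(C_0+4)\sqrt d\}.$$

The tail bound follows from Definition 1. On $\mathcal G$ all the indicators equal one, so $x+u_i'$ is within $(X-\omega_n)_+$ of slab $n$.

Steps common to both copies do not increase their distance. Each reading of measurement $n$ increases it by at most $(X-\omega_n)_+$. Consequently $|Y_i(n)|\le i(X-\omega_n)_+$ for $i\le t$, which gives the first two assertions.

Projections are firmly nonexpansive. Thus a common step $j$ decreases the squared distance between the copies by at least $(Y^{t,n}(j)-Y'(j))^2$. Summing over $j$ gives the last assertion. ∎

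### 2.4 Pass bounds

**Theorem 1** *For $K\ge2$, $R\ge1$ and $0<\eta<1$, there is $C$ with the following property. Suppose that $N\ge d\ge C$ and that $\varphi$ is $K$-regular with comparable lengths. The algorithm of Section 2.1 can be run with at most*

$$\log^*d+C\ \text{ passes},\qquad Cd\ln N\ \text{ bits},\qquad CNd\log^*d\ \text{ arithmetic operations}.$$

*For every $x\in\mathcal X_R$, with probability at least $1-\eta$, its output is consistent and satisfies $\|\widetilde x-x\|\le C\delta d^{3/2}/N$.*

*Proof* For $Y\in\mathbb R^N$, put $F(Y)=\omega(\operatorname{supp}Y)+\|Y\|^2$. Since $F(Y_t)<1$ forces $S_t=\emptyset$, it suffices to show that $F(Y_t)$ decreases quickly.

*Step 1. The first $2k$ sweeps.* Let $S=S_1\cup\dots\cup S_{2k}$. For sweeps started from $u_0^{(n)}$, (14) gives $\omega_n^2\mathbf 1_{\{n\in S\}}\mathbf 1_{\mathcal G}\le X^4\omega_n^{-2}$. By (5) and (7), the actual algorithm satisfies

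$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{n\in S}\omega_n^2\Big]\le Cd\ln^2k .$$

Outside an event of probability $C/\ln k$, we may therefore assume on $\mathcal G$ that $\sum_{n\in S}\omega_n^2\le\Lambda d$, where $\Lambda=\ln^3k$.

We claim that $\mathcal E_{k+j}\le2^{-j}k^{-1/3}$ for $0\le j\le k$, provided $k$ is large. Lemma 4 gives this for $j=0,1$. If it holds for $j-1$, then (11), the bound $\ell_n\ge1/K$, and the Cauchy–Schwarz inequality give

$$\omega(S_{k+j})\le\sqrt{\Lambda d\,|S_{k+j}|}\le C\Lambda^{5/2}j^22^{-j/2}k^{-1/6}d\le2^{-j/3}k^{-1/7}d .$$

For $j\ge2$, (10) now yields $\mathcal E_{k+j}\le400\rho(2k^{-1/7})^2\mathcal E_{k+j-1}\le\mathcal E_{k+j-1}/2$. This proves the claim, and shows that

$$F(Y_{2k})\le2^{-k/3}d. \tag{15}$$

*Step 2. One sweep gains an exponential.* Let $f\ge d^{-1/2}$ be smaller than a suitable constant, let $k<t\le f^{-1/100}$, and put $f'=\exp(-f^{-1/6})\le f$. We show that

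$$\Pr\big[\mathcal G,\ F(Y_{t-1})\le fd,\ F(Y_t)>f'd\big]\le f'. \tag{16}$$

Define $Z_n=\omega_n+Y_t(n)^2$ if $\mathcal G$ holds, $n\in S_t$, and $F(Y^{t,n})\le2fd$. Otherwise put $Z_n=0$. On the event in (16), every contribution to $F(Y_t)$ is counted up to and including the one that takes the running total past $f'd$. Hence $\sum_nZ_n>f'd$ on that event.

Fix $n$ and start the sweeps from $u_0^{(n)}$. Let $Y''$ be a point nearest to $Y'$ in the compact set

$$\{Y:Y(n)=0,\ F(Y)\le2fd\}.$$

Then $\Psi^TY''$ is independent of $\psi_n$.

Suppose that $Z_n\neq0$ and $X\le f^{-1/10}$. The vector $Y^{t,n}$ belongs to the same compact set, so (14) gives $\|Y^{t,n}-Y''\|\le2tX$. Also $\omega_n\le X\le fd$. Applying (8) to the union of the two supports and $\{n\}$, we obtain

$$|\langle\Psi^T(Y^{t,n}-Y''),\psi_n\rangle|\le2tX\rho(5f)\le Cf^{1/5},\qquad\|\Psi^TY''\|^2\le4fd .$$

On the other hand, (13) gives $|\langle\Psi^TY^{t,n},\psi_n\rangle|\ge cf^{1/50}$. Therefore $|\langle\Psi^TY'',\psi_n\rangle|\ge cf^{1/50}/2$.

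By independence and Definition 1, this inequality and $\|\Psi^TY''\|^2\le4fd$ hold together with probability at most $2\exp(-cf^{-24/25})$. Adding the probability that $X>f^{-1/10}$ gives

$$\Pr[Z_n\ne0]\le\exp(-cf^{-1/5}).$$

By (14), $Z_n\le2t^2X^4\omega_n^{-2}$, and $\mathbb EX^{16}\le Ct$. We return to the actual starting point using (5), and apply the Cauchy–Schwarz inequality and (7). This gives

$$\sum_n\mathbb EZ_n\le Ct^3\exp(-cf^{-1/5})\sum_n\omega_n^{-2}\le(f')^2d .$$

Markov's inequality proves (16).

*Step 3. Iteration.* Put $f_0=2^{-k/3}$ and $f_{j+1}=\exp(-f_j^{-1/6})$. For large $k$,

$$f_{j+1}^{-1/12}\ge\exp(f_j^{-1/12}).$$

Hence the first index $j_*$ with $f_{j_*}\le d^{-1/2}$ is at most $\log^*d$.

Starting from (15), apply (16) for $0\le j\le j_*$, with $t=2k+j+1$ and $f=\max(f_j,d^{-1/2})$. Its hypotheses hold when first $k$, and then $d$, is large. The last application gives $F(Y_t)\le d\exp(-d^{1/12})<1$.

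Thus $2k+\log^*d+1$ sweeps suffice. The exceptional probabilities in Steps 1 and 2 sum to less than $\eta$ for large $k$ and $d$. Including the failure of (7), (9) and $\mathcal G$, the total is at most $5\eta$, and we replace $\eta$ by $\eta/5$. The error bound holds on $\mathcal G$.

*Step 4. Finite precision.* Round toward zero, to a multiple of $N^{-10}$, every coordinate of each term $(d/b)2\delta_n\chi_n\psi_n$ in (3) and of each new estimate. Stop if a stored number exceeds $N^2$ in absolute value, which does not happen on $\mathcal G$.

In the first pass, rounding adds at most $\sigma^2$ to the right side of (6). It does not increase the norm of any term, so (5) is unchanged. In the sweeps, nonexpansiveness keeps the rounded estimate within $N^{-7}$ of the exact one. This is less than the final margin $\mu_t\ell_n$, so the output is still consistent. Only the estimate and one running sum are stored, and each read takes $O(d)$ operations. ∎

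## 3 Passes for consistent reconstruction: lower bounds

The error of a consistent estimate satisfies many random inequalities. We first show that few passes cannot produce a unit vector satisfying such inequalities. We then show that the error is large enough to be normalized to such a vector.

We write $D$ for relative entropy and $I$ for mutual information. We use the standard consequence of data processing that, for any event $B$,

$$P(B)\le\frac{D(P\|Q)+\ln2}{\ln(1/Q(B))}. \tag{17}$$

A *Gaussian matrix* has independent $N(0,1)$ entries. If it has size $b\times d$ with $b\le d$, its norm exceeds $2\sqrt d+s$ with probability at most $e^{-s^2/2}$; see [19].

### 3.1 Removing passes

**Definition 2** Let $0<\lambda\le1$. A closed set $\mathcal C\subset\mathbb R^b$ is *$(\theta,\lambda)$-narrow* if, for a standard Gaussian vector $G\in\mathbb R^b$,

$$\Pr[\operatorname{dist}^2(z+sG,\mathcal C)\le\lambda d]\le e^{-\lambda d}\qquad\text{whenever } s\ge\theta,\ \|z\|\le3\sqrt d .$$

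In the next lemma, $v$ nearly satisfies $Av\in\mathcal C$ while depending on $A$ mainly through a message $\Pi$. The conclusion is that $v$ is close to a small subspace computed from $A$ and $\Pi$ alone.

**Lemma 6** *Let $A$ be a $b\times d$ Gaussian matrix with $b\le d$, let $\mathcal C$ be $(\theta,\lambda)$-narrow, and let $1/d\le\gamma<1$. Suppose that $\Pi$ takes at most $e^M$ values, where $M\le\gamma^2d^2$. Let $v$ be a random vector with $\|v\|\le1$ such that*

$$I(v;A\mid\Pi)\le\gamma d,\qquad\mathbb E\operatorname{dist}^2(Av,\mathcal C)\le\gamma d .$$

*Then there is a subspace $V$, determined by $(A,\Pi)$ and independent randomness, with*

$$\dim V\le\frac M{\gamma d},\qquad\mathbb E\operatorname{dist}^2(v,V)\le\theta^2+\frac{5\gamma}\lambda .$$

*Proof* Let $J=\max(1,\lceil M/(\gamma d)\rceil)\le d$. Given $(A,\Pi)$, draw $v^1,\dots,v^J$ independently from the conditional law of $v$, and put $W=(v^1,\dots,v^J)$. Conditional independence gives

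$$I(A;W)\le M+J\,I(v;A\mid\Pi)\le2J\gamma d. \tag{18}$$

Apply the Gram–Schmidt process to obtain orthonormal vectors $w_1,\dots,w_J$. At a degenerate step, choose the next vector by a fixed rule. Thus $w_j$ depends only on $v^1,\dots,v^j$.

A Gaussian matrix maps fixed orthonormal vectors to independent standard Gaussian vectors. By (18), data processing and the chain rule, there is therefore a deterministic $j\le J$ with

$$\mathbb E\,D\big(\operatorname{law}(Aw_j\mid W,Aw_1,\dots,Aw_{j-1})\,\big\|\,N(0,I_b)\big)\le2\gamma d. \tag{19}$$

Let $V=\operatorname{span}(w_1,\dots,w_{j-1})$ and $s=\operatorname{dist}(v^j,V)$. Then $Av^j=z+sAw_j$, where $\|z\|\le\|A\|$. Both $z$ and $s$ are determined by the conditioning variables in (19). Consider the event

$$B=\{s\ge\theta,\ \|z\|\le3\sqrt d,\ \operatorname{dist}^2(z+sAw_j,\mathcal C)\le\lambda d\}.$$

If $Aw_j$ is replaced by an independent Gaussian vector, $B$ has probability at most $e^{-\lambda d}$. Hence (17) and (19) give $\Pr[B]\le3\gamma/\lambda$.

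Markov's inequality gives $\Pr[\operatorname{dist}^2(Av^j,\mathcal C)>\lambda d]\le\gamma/\lambda$. Also $\Pr[\|A\|>3\sqrt d]\le e^{-d/2}\le\gamma/\lambda$. It follows that $\Pr[s\ge\theta]\le5\gamma/\lambda$.

Since $s\le1$, and $(v,V)$ has the same law as $(v^j,V)$, the lemma follows. ∎

**Lemma 7** *Let $A_0,\dots,A_L$ be independent Gaussian matrices, each with $d$ columns and at most $d$ rows. Let $0<\gamma_0<1$. For $0\le j\le L$, suppose that $\mathcal C_j$ contains $0$ and is $(\theta_j,\lambda_j)$-narrow, where*

$$\theta_j=\sqrt{\gamma_j}/2,\qquad\gamma_{j+1}=(\gamma_j\lambda_j/30)^2. \tag{20}$$

*Suppose that $m\ge d$ and*

$$(L+1)^2m\le\gamma_{L+1}d^2. \tag{21}$$

*Consider a deterministic $L$-pass algorithm with $m$ bits that reads the rows of $A_L,A_{L-1},\dots,A_0$ in this order. With probability at most $\gamma_0$, it outputs a unit vector $u$ such that $A_ju\in\mathcal C_j$ for all $j$.*

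*Proof* Let $u$ be the output if it has the stated property, and let $u=0$ otherwise. Then $A_ju\in\mathcal C_j$ always, and we must show that $\mathbb E\|u\|^2\le\gamma_0$.

Record the state each time the algorithm finishes reading a matrix. For $1\le j\le L$, let $\Pi_j$ be this record up to the end of $A_j$ in pass $j$. Let $\Pi_0$ be empty. The record has two properties.

- The event that $\Pi_j$ takes a given value is a product set in $(A_0,\dots,A_L)$. Hence the matrices remain independent given $\Pi_j$.
- The matrix $A_j$ is not read between the end of $\Pi_j$ and the end of $\Pi_{j+1}$. For $j=L$, it is not read again at all.

By downward induction on $j$, we construct subspaces $V_j$ with

$$\dim V_j\le\gamma_jd,\qquad\mathbb E\operatorname{dist}^2(u,V_j)\le\gamma_j. \tag{22}$$

Let $V_{L+1}$ be the span of the output, which satisfies (22) by (21). For $j\le L$, the subspace $V_j$ will depend only on $(A_j,\Pi_j)$ and independent randomness. The two properties above then show that $V_{j+1}$ and $A_j$ are independent given $\Pi_j$.

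Suppose that $V_{j+1}$ has been constructed, and put $\gamma=\sqrt{\gamma_{j+1}}\in[d^{-1/2},1/30]$. Choose a $\gamma$-net of the unit ball of $V_{j+1}$ with at most $(3/\gamma)^{\gamma^2d}$ points. Let $v$ be its point nearest to $u$. Then $\mathbb E\|u-v\|^2\le2\gamma^2$.

The vector $v$ is determined by $V_{j+1}$ and an index in the net. Therefore

$$I(v;A_j\mid\Pi_j)\le\gamma^2d\ln(3/\gamma)\le\gamma d .$$

Separating the event $\|A_j\|>3\sqrt d$, we also have

$$\mathbb E\operatorname{dist}^2(A_jv,\mathcal C_j)\le\mathbb E\|A_j(u-v)\|^2\le18\gamma^2d+o(1)\le\gamma d .$$

By (21), $\Pi_j$ takes at most $e^{\gamma^2d^2}$ values. Lemma 6 now provides $V_j$ of dimension at most $\gamma d\le\gamma_jd$, with

$$\mathbb E\operatorname{dist}^2(u,V_j)\le4\gamma^2+2\theta_j^2+10\gamma/\lambda_j\le\gamma_j .$$

This proves (22). In the last step $\Pi_0$ is constant, so we may take $M=0$ in Lemma 6 and obtain $V_0=\{0\}$. Thus $\mathbb E\|u\|^2\le\gamma_0$. ∎

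### 3.2 Pass bounds for arbitrary algorithms

Recall that $\delta=N/d$. The ball of radius $\sqrt d$ is therefore contained in $\mathcal X_R$.

**Lemma 8** *Let $x$ be uniform on the ball of radius $\sqrt d$. For every estimator $\widetilde x$ and every $0<r<1$,*

$$\Pr[\|\widetilde x-x\|\le r\sqrt d]\le\frac{3K}{\ln(1/r)} .$$

*Proof* Given $\varphi_n$, we have

$$\mathbb E(|q_n|-\delta)_+\le\frac{\mathbb E\langle x,\varphi_n\rangle^2}{4\delta}\le\frac{a_n^2}{4\delta}.$$

Compare the law of $q_n$ with the density $e^{-(|q|-\delta)_+/a_n}/(2\delta+2a_n)$. This shows that its differential entropy is at most $\ln(2\delta)+5a_n/(4\delta)$.

The mutual information between $x$ and all the measurements is thus at most $5NK/(4\delta)=5Kd/4$. If $\widetilde x$ were independent of $x$, the event in question would have probability at most $r^d$. Now apply (17). ∎

**Theorem 2** *For $K\ge2$, $R\ge1$ and $0<\eta<1$, there is $C$ with the following property. Suppose that $N\ge d\ge C$ and $\varphi=a\psi$, where $\psi$ is uniform on $\mathbb S^{d-1}$ and $a\in[1/K,K]$ is independent of $\psi$. If an $L$-pass algorithm with $m\ge d$ bits succeeds with probability $\eta$, then*

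$$L\ge\log^*(d^2/m)-C .$$

*Proof* We may assume that $L\le\log^*d$.

*Step 1. Reduction to Gaussian inequalities.* Draw $x$ as in Lemma 8, and fix $r$ with $3K/\ln(1/r)=\eta/4$. With probability at least $3\eta/4$, the output is consistent and $\|\widetilde x-x\|>r\sqrt d$.

Each measurement satisfies $|\epsilon_n|\ge\delta-1$ with probability $d/N$. With probability $1-o(1)$, at least $\lfloor d/2\rfloor$ measurements do so, and we select the first $\lfloor d/2\rfloor$ of them.

Represent the directions as $\psi_n=-\mathrm{sgn}(\epsilon_n)g_n/\|g_n\|$, with independent standard Gaussian vectors $g_n$. With probability $1-o(1)$, all selected indices have $\|g_n\|\le2\sqrt d$. For these indices, consistency gives $a_n\langle\widetilde x-x,g_n\rangle/\|g_n\|\le\delta-|\epsilon_n|\le1$.

Hence, with probability at least $\eta/2$, the unit vector $u=(\widetilde x-x)/\|\widetilde x-x\|$ satisfies

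$$\langle u,g_n\rangle\le\kappa:=2K/r\qquad\text{for all selected }n. \tag{23}$$

Fix the signal, the noise, the lengths, the unselected directions and the seed so that (23) still has probability at least $\eta/2$. What remains is a deterministic $L$-pass algorithm with $m$ bits that reads the selected $g_n$ and outputs $u$.

Group these vectors into consecutive matrices $A_L,\dots,A_0$, where $A_j$ has

$$b_j=\lfloor2^{-j-2}d\rfloor\ge2^{-j-3}d$$

rows. Fix any leftover vectors in the same way as before.

*Step 2. Narrowness.* Take $\gamma_0=\eta/4$ and $\mathcal C_j=(-\infty,\kappa]^{b_j}$. If $\|z\|\le3\sqrt d$, at least half of the $b_j$ coordinates of $z$ are at least $-12\cdot2^{j/2}$. For $s\ge\theta_j$, each corresponding coordinate of $z+sG$ exceeds $\kappa+1$ with probability at least

$$p_j=\exp(-C2^j/\gamma_j).$$

By the Chernoff bound, more than $p_jb_j/4$ coordinates do so, except with probability $e^{-p_jb_j/16}$. Thus $\mathcal C_j$ is $(\theta_j,\lambda_j)$-narrow with $\lambda_j=p_jb_j/(16d)$.

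*Step 3. The recursion.* By (20), $\gamma_j\le2^{-j}$ and $1/\gamma_{j+1}\le\exp(C_1/\gamma_j^2)$ for a constant $C_1\ge1$. The numbers $h_j=3C_1/\gamma_j^2$ therefore satisfy $h_{j+1}\le e^{h_j}$. It follows that

$$\frac{(L+1)^2}{\gamma_{L+1}}\le h_{L+1},\qquad\log^*h_{L+1}\le L+1+\log^*h_0 .$$

If $L+1+\log^*h_0<\log^*(d^2/m)$, then (21) holds. Lemma 7 would then bound the probability of (23) by $\eta/4$, a contradiction. ∎

Since $\log^*(\ln d)=\log^*d-1$, Theorems 1 and 2 combine as follows.

**Corollary 1** *Assume the sampling distribution of Theorem 2, and fix a success probability $p\in(0,1)$. There is $C=C(K,R,p)$ such that, whenever $N\ge d\ge C$ and*

$$Cd\ln N\le m\le d^2/\ln d,$$

*the least number of passes needed for consistent reconstruction with $m$ bits differs from $\log^*d$ by at most $C$.*

Theorem 2 also shows that any bounded number of passes requires $\Omega(d^2)$ bits. We do not determine the optimal number of passes throughout the remaining range $m>d^2/\ln d$.

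The corollary extends to $\varphi\sim N(0,I/d)$ when $N\le e^{cd}$, because all lengths then lie in $[1/2,2]$ with probability $1-o(1)$. Some hypothesis on the directions is necessary. If $\psi$ is a random coordinate vector, then one pass suffices, keeping one interval for each coordinate.

## 4 Passes for consistent reconstruction: heavy-tailed distributions

The admissibility condition of [8] places no restriction on the upper tail of $a$. For example, it allows $\Pr[a\ge s]=(1+s)^{-\alpha}$. Long sampling vectors produce thin slabs, and we now show that these change the number of passes. In this section, constants may also depend on $\alpha$.

**Theorem 3** *Fix $K\ge2$, $R\ge1$, $\alpha>1$ and $0<\eta<1$. Suppose that $d\ge C$, $d\le N\le Kd$, and $\varphi=a\psi$ is $K$-regular.*

1. *There is an algorithm with $C\ln\ln d$ passes and $Cd\ln d$ bits that succeeds with probability $1-\eta$.*
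2. *Suppose also that $\psi$ is uniform on $\mathbb S^{d-1}$ and $\Pr[a\ge s]\ge s^{-\alpha}/K$ for all $s\ge1$. If an $L$-pass algorithm with $d\le m\le d^2/3$ bits succeeds with probability $\eta$, then*
$$L\ge c\ln\ln(d^2/m)-C .$$

*In particular, under the hypotheses of part 2 and for any fixed $\beta>0$, the optimal number of passes is $\Theta(\ln\ln d)$ when $Cd\ln d\le m\le d^{2-\beta}$.*

*Proof* *Step 1. Upper bound.* Omit the first pass and start the sweeps at $z=0$. Since $\delta\le K$, the starting error is at most $RK\sqrt d$ and every weight is at most $1+K$. Lemmas 2–4 did not use comparable lengths, so they apply with a constant $\Lambda$.

Since $\ell_n^{-1}\le1+a_n$, we have $\sum_n\ell_n^{-1}\le Cd$ with probability at least $1-\eta$. Hölder's inequality and (11) then give, for $t>k$,

$$|S_t|\le\Big(\sum_{n\in S_t}\ell_n^2\Big)^{1/3}\Big(\sum_n\ell_n^{-1}\Big)^{2/3}\le C(t-k)^{4/3}\mathcal E_{t-1}^{1/3}d. \tag{24}$$

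For $t\ge k+2$, insert (24) into (10) and use $\mathcal E_{t-1}\le C\mathcal E_{t-2}$. This yields

$$\mathcal E_t\le C(t-k)\,\mathcal E_{t-2}^{11/9}.$$

Lemma 4 gives $\mathcal E_k\le k^{-1/3}$ for large $k$. For a sufficiently large constant $k$, induction then gives

$$\mathcal E_{k+2i}\le k^{-(10/9)^i/3}\qquad(i\ge0).$$

By (24), $S_t$ is empty for some $t\le C\ln\ln d$. The rounding argument of Theorem 1 still applies, because $\ell_n\ge c/d$. Rescaling $\eta$ proves part 1.

*Step 2. Lower bound.* We may assume that $L\le\ln\ln d$. Follow Step 1 of the proof of Theorem 2, now selecting the first $\lfloor d/2\rfloor$ measurements. Consistency gives $|\langle\widetilde x-x,\varphi_n\rangle|\le2\delta\le2K$. With probability at least $\eta/2$, the normalized error therefore satisfies

$$|\langle u,g_n\rangle|\le\kappa/a_n\quad\text{for all selected }n,\qquad\kappa=4K/r .$$

Let $\mathcal C_j$ be the product of the intervals $[-\kappa/a_n,\kappa/a_n]$ over the rows of $A_j$. Take $\gamma_0=\eta/4$, and define the sequence (20) using

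$$n_j=\frac{b_j}{2K}\Big(\frac{\theta_j}{\kappa}\Big)^\alpha,\qquad\lambda_j=\frac{\theta_j^2n_j}{200d}.$$

Since $\gamma_j\le2^{-j-2}$, we have $\gamma_{j+1}\ge\gamma_j^{C}$. Also $(L+1)^2\le1/\gamma_{L+1}$. Hence (21) holds whenever $L\le c\ln\ln(d^2/m)-C$. Suppose that this is the case.

Then $n_j\ge\sqrt{\gamma_{j+1}}\,d\ge\sqrt d$. By the Chernoff bound, with probability $1-o(1)$, every $A_j$ has at least $n_j$ rows with $a_n\ge\kappa/\theta_j$. Fix the lengths and the other variables, as in Theorem 2, so that this property holds and the success probability is at least $\eta/3$.

For each such row, the interval in $\mathcal C_j$ lies in $[-\theta_j,\theta_j]$. If $s\ge\theta_j$, the corresponding coordinate of $z+sG$ has absolute value at least $2\theta_j$ with probability greater than $1/25$, for every $z$. Another Chernoff bound gives

$$\Pr\big[\operatorname{dist}^2(z+sG,\mathcal C_j)\le\theta_j^2n_j/50\big]\le e^{-n_j/200}.$$

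Thus $\mathcal C_j$ is $(\theta_j,\lambda_j)$-narrow. Lemma 7 bounds the success probability by $\eta/4$, a contradiction. ∎
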